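# The Price of Nesting in SONET Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

A SONET design partitions the edges of a simple demand graph into rings of bounded capacity and pays for the nodes of each ring. We determine what is lost when the designs for several capacities must be nested, each being compared with the optimum for its own capacity. On graphs with $n$ nodes, the worst-case loss is $n^{(k-1)/(5k-4)}$ for $k\ge2$ capacities and $n^{1/5}$ for all capacities, both up to a factor $O(\ln^2 n)$. For all capacities up to $C$, on graphs of any size, it is $\Theta(C^{1/6}/\ln^{1/3}C)$. This last bound is attained by a greedy algorithm that is polynomial for each fixed $C$.

**key-words:** edge partition, nested solutions, approximations, telecommunication networks.

## Introduction

In a SONET network, demands are grouped into *rings*. A ring needs one multiplexer (ADM) at each of its nodes, and the ADMs limit the load it can carry. With unit demands, and with ADMs as the only cost, one must partition the edges of a graph into sets of at most $C$ edges so as to minimize the total number of nodes. This problem is known as $k$-Edge Partition or ADRL. Approximations of ratio $O(\sqrt C)$ are given in [4, 8]. Brauner and Lemaire [5] treat it as a set-covering problem and show that Chvátal's Greedy Algorithm [6] has ratio at most $\ln\sqrt{C/2}+14/9$ for $C\ge 3$.

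These works fix the capacity, but ADMs come in several sizes and get replaced. An operator would like to move to a larger capacity by merging whole rings, without separating demands that already share one. Can such nested designs be good for every capacity at once?

Any design is within $O(\sqrt C)$ of the optimum, and we know of no earlier bound that is better, nor of any lower bound. We show that the loss is polynomial and find its exponents. In terms of the number of nodes, the exponent is $1/6$ for two capacities, $2/11$ for three and $3/16$ for four, and it tends to $1/5$. In terms of the largest capacity, we find the loss up to a constant factor, and two capacities are already the worst case.

The closest work we know is that of Hanai et al. [9]. They order the edges of a graph once, cut the order into blocks, and seek to minimize the sum of the costs over a range of block sizes. Two-period grooming [2] involves two capacities, but a single partition of a complete graph. The price of nesting has been studied in metric clustering, where it is constant for $k$-center [1]. For computations in memory hierarchies, Bilardi and Peserico [3] show that a single schedule cannot always suit every hierarchy.

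We borrow three tools: the recursive order by quadrants familiar from cache-oblivious algorithms [7], Lupanov's grouping of stars by type [11], and random unions of cliques, a form of random intersection graph [10].

## 1 A nested partition problem

Let $G=(V,E)$ be a simple graph with $m\ge1$ edges. For $A\subseteq E$, let $v(A)$ be the number of nodes incident with $A$. A *ring of capacity $c$* is a set of at most $c$ edges. The *cost* of a partition of $E$ into rings is the sum of their values $v(A)$, and $\mathrm{OPT}_c$ is the least cost for capacity $c$.

Let $\mathcal C$ be a set of capacities. A *nested design* consists of a partition $P_c$ into rings of capacity $c$ for each $c\in\mathcal C$, such that for $c<c'$ every ring of $P_c$ lies in a ring of $P_{c'}$. Its *ratio* is
$$\sup_{c\in\mathcal C}\ \frac{\mathrm{cost}(P_c)}{\mathrm{OPT}_c}.$$
The *price of nesting* $\rho(G,\mathcal C)$ is the least ratio of a nested design.

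We write $f\lesssim g$ when $f\le Kg$ for an absolute constant $K$. A ring with $x\le c$ edges has at least $\sqrt{2x}\ge x/\sqrt c$ nodes. Hence
$$\mathrm{OPT}_c\ge m/\sqrt c. \tag{1}$$

Every order of $E$ gives a nested design for all capacities: to get $P_c$, cut the order into blocks of $2^{\lfloor\log_2c\rfloor}$ edges, the last block being possibly shorter.

For an ordered set of edges $H$, let $w_c(H)$ be the largest value of $\sum_B v(H\cap B)$, summed over the blocks $B$, when $H$ appears consecutively in some order. Then $\mathrm{cost}(P_c)\le w_c(E)$, and $w_c$ is subadditive under concatenation. Since $H$ meets at most $2|H|/c+2$ blocks,
$$w_c(H)\le 2|H|\qquad\text{and}\qquad w_c(H)\le\left(\frac{2|H|}c+2\right)v(H). \tag{2}$$

**Lemma 1 :** *Every set of edges $H$ has an order such that, for all $c$,*
$$w_c(H)\lesssim v(H)\left(1+\sqrt{|H|/c}\right).$$

**proof :** Let $v=v(H)$ and let $v'<2v$ be the least power of two that is at least $v$. Number the nodes, and place each edge $\{i,j\}$ with $i<j$ at entry $(i,j)$ of a $v'\times v'$ array. List the four quadrants one after another, each recursively.

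For any power of two $t\le v'$, this order is a concatenation of $t^2$ squares, each involving at most $4v/t$ nodes. By (2),
$$w_c(H)\le 8v\left(\frac{|H|}{ct}+t\right).$$
Take the least power of two $t\ge\max\{1,\sqrt{|H|/c}\}$. It is at most $v'$ because $|H|\le v^2$. □

Applying Lemma 1 to each ring of an optimal partition gives, for $c\le c'$,
$$\mathrm{OPT}_{c'}\le \mathrm{OPT}_c\lesssim\sqrt{c'/c}\ \mathrm{OPT}_{c'}. \tag{3}$$

## 2 Performance of nested designs

Let $\rho_k(n)$ be the supremum of $\rho(G,\mathcal C)$ over graphs with at most $n$ nodes and sets of at most $k$ capacities. For $k=\infty$, the set $\mathcal C$ is unrestricted.

**Theorem 1 :** *For all $n\ge2$ and $2\le k<\infty$,*
$$\frac{n^{(k-1)/(5k-4)}}{\ln^2n}\ \lesssim\ \rho_k(n)\ \lesssim\ n^{(k-1)/(5k-4)}.$$
*For $k=\infty$, the same bounds hold with exponent $1/5$.*

In the proof we put $\varepsilon=1/(k-1)$, with $\varepsilon=0$ for $k=\infty$. The announced power of $n$ is then $n^{1/(5+\varepsilon)}$.

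The upper bound starts from an optimal partition for one well-chosen capacity and cuts it along a grid. A finer grid damages the small rings but makes large rings cheaper to assemble.

**Lemma 2 :** *Let $G$ have $n$ nodes, let $c^*$ be a capacity, and let $1\le p\le n$ be an integer. There is an order of $E$ such that, for all $c$,*
$$w_c(E)\lesssim\left(p+\sqrt{c^*/c}\right)\mathrm{OPT}_{c^*} \tag{4}$$
*and*
$$w_c(E)\lesssim\frac{nm}{pc}+np. \tag{5}$$

**proof :** Split the nodes uniformly at random into $p$ groups whose sizes differ by at most one. Two given nodes fall in the same group with probability at most $1/p$.

A *cell* is the set of edges between two given groups, or inside one group. A *piece* is the intersection of a cell with a ring of a fixed optimal partition for $c^*$. List the edges cell by cell, list each cell piece by piece, and order each piece by Lemma 1.

There are at most $p^2$ cells, each with at most $4n/p$ nodes. So (2) gives (5).

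For (4), consider a ring $A$ with $v$ nodes, of which $v_g$ are in group $g$. Its pieces $H$ satisfy
$$\sum_Hv(H)\le pv,\qquad \sum_Hv(H)^2\le2p\sum_gv_g^2.$$
The expectation of $\sum_g v_g^2$ is at most $v+v^2/p$. By the Cauchy–Schwarz and Jensen inequalities,
$$\mathbb E\sum_Hv(H)\sqrt{|H|}\le\sqrt{2(pv+v^2)|A|}\lesssim v\left(p+\sqrt{c^*}\right).$$
The last step uses $|A|\le c^*$ if $v\ge p$, and $|A|\le v^2$ if $v<p$.

Sum over the rings, and fix a choice of groups for which the total is at most its expectation. Lemma 1 now gives (4) for every $c$. □

**proof of the upper bound in Theorem 1 :** We may assume that $G$ has $n$ nodes, none isolated, so that $\mathrm{OPT}_c\ge n$. Let $r=n^{1/(5+\varepsilon)}$ and define
$$D(c)=m/\mathrm{OPT}_c,\qquad\varphi(c)=D(c)/\sqrt c.$$
The function $D$ is nondecreasing. By (1) and (3), $\varphi\le1$ and $\varphi(c')\lesssim\varphi(c)$ for $c\le c'$. Also, $\varphi$ tends to zero.

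If $D(c)\le r$, every partition costs at most $2m\le2r\,\mathrm{OPT}_c$. So let $c_1$ be the least capacity of $\mathcal C$ with $D(c_1)>r$; if there is none, we are done. Let $c^*\ge c_1$ be the largest integer with $\varphi(c^*)\ge\varphi(c_1)/r$. We use the order of Lemma 2 with $p=\lceil t\rceil$, where $t\in[1,r]$ is chosen below.

**Case 1:** $c_1\le c\le c^*$. We have $p\,\mathrm{OPT}_{c^*}\lesssim r\,\mathrm{OPT}_c$, and
$$\sqrt{c^*/c}\ \mathrm{OPT}_{c^*}=\frac m{\varphi(c^*)\sqrt c}\le\frac{rm}{\varphi(c_1)\sqrt c}\lesssim\frac{rm}{\varphi(c)\sqrt c}=r\,\mathrm{OPT}_c.$$
By (4), the ratio at $c$ is $O(r)$ for any $t$.

**Case 2:** $c>c^*$. Put $u=c/D(c)$. The choice of $c^*$ gives $\varphi(c)<1/r$, that is, $D(c)<u/r^2$. Since $D(c^*)>r$, inequality (4) gives
$$\frac{w_c(E)}{\mathrm{OPT}_c}\lesssim t\,\frac{D(c)}{D(c^*)}\le\frac{tu}{r^3}.$$
Inequality (5) gives
$$\frac{w_c(E)}{\mathrm{OPT}_c}\lesssim\frac n{tu}+t.$$
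The ratio at $c$ is therefore $O(r)$ unless
$$r^4<tu<r^{4+\varepsilon}. \tag{6}$$

If $k=\infty$, condition (6) never holds, and we take $t=1$. Otherwise consider the $k$ values $t=r^{i\varepsilon}$, $0\le i\le k-1$. Each capacity satisfies (6) for at most one of them. At most $k-1$ capacities of $\mathcal C$ exceed $c^*$, since $c_1\le c^*$. Hence some value of $t$ suits them all. □

For the lower bound we use a union of random cliques. At a small capacity, a good design must keep parts of the cliques together. At a large capacity, the best rings cut across the cliques. We follow, from one capacity to the next, how much of its own clique an edge has in its ring.

**Lemma 3 :** *Let $n$ be large enough. Let $a$ be an integer and let $r\ge1$ and $\gamma\in[\mathrm e,n]$ be reals, with $r\ln n\le a\le n^{1/3}$. Put $\Lambda=\ln n/\ln\gamma$. Consider capacities and real thresholds such that*
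$$a^2\le c_1\le4a^2,\qquad c_1\le\dots\le c_k\le n^2/r^2,\qquad 2\Lambda=\beta_1\le\dots\le\beta_k,\qquad\beta_k>a.$$
*There is a graph with at most $n$ nodes on which the ratio $\rho$ of any nested design for $c_1,\dots,c_k$ satisfies*
$$\frac1\rho\lesssim\frac{\Lambda^2}r+\sum_{j=2}^k\frac r{\sqrt{c_j}}\left(\Lambda\beta_j+\frac{\gamma^2a\,c_j}{\beta_{j-1}n}\right). \tag{7}$$

**proof :** Appendix A provides sets $Q_1,\dots,Q_T$, each consisting of $a$ of the $n$ nodes, with $T\le2n^2/(ar)^2$ and the following properties. Here $G$ is the union of the cliques on these sets, $S$ is any set of $s\ge1$ nodes, and $X_i=|Q_i\cap S|$.

- **(a)** $n^2/(32r^2)\le m\le n^2/r^2$.
- **(b)** If $s\le ar$, at most $8as/r$ indices $i$ have $X_i\ge2$.
- **(c)** The sum of those $X_i$ that are at least $\max\{2\Lambda,\,3\gamma^2as/n\}$ is at most $3\Lambda s$.

Assign each edge to one clique containing it. The edges assigned to a clique form a ring of capacity $c_1$. Using these rings for $c_1$, and Lemma 1 on the whole graph for the other capacities, we get from (a)
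$$\mathrm{OPT}_{c_1}\le Ta\lesssim\frac ma,\qquad \mathrm{OPT}_{c_j}\lesssim\frac{n^2}{r\sqrt{c_j}}\lesssim\frac{mr}{\sqrt{c_j}}. \tag{8}$$

Fix a nested design. Call an edge *$j$-large* if its ring in $P_{c_j}$ has at least $\beta_j$ nodes in the clique assigned to that edge. No edge is $k$-large. So every edge either is not $1$-large, or is $(j-1)$-large but not $j$-large for some $j\ge2$.

Consider a ring of $P_{c_1}$ with $s$ nodes. If $s>ar$, it has at most $4a^2\le4as/r$ edges. Otherwise, its edges that are not $1$-large come from cliques with $2\le X_i<2\Lambda$. Each such clique supplies at most $2\Lambda^2$ edges, so by (b) there are at most $16\Lambda^2as/r$ of these edges.

Now consider a ring of $P_{c_j}$, $j\ge2$, with $s$ nodes. We count its edges that are $(j-1)$-large but not $j$-large. Because the design is nested, they come from cliques with $\beta_{j-1}\le X_i<\beta_j$.

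- If $3\gamma^2as/n\le\beta_{j-1}$, then (c) applies to these cliques. Each supplies at most $\beta_jX_i$ edges, for a total of at most $3\Lambda\beta_js$.
- Otherwise the whole ring has at most $c_j\le s\cdot3\gamma^2ac_j/(\beta_{j-1}n)$ edges.

Summing over all rings,
$$m\lesssim\frac{\Lambda^2a}r\,\mathrm{cost}(P_{c_1})+\sum_{j=2}^k\left(\Lambda\beta_j+\frac{\gamma^2ac_j}{\beta_{j-1}n}\right)\mathrm{cost}(P_{c_j}).$$
Substituting $\mathrm{cost}(P_{c_j})\le\rho\,\mathrm{OPT}_{c_j}$ and (8) gives (7). □

**proof of the lower bound in Theorem 1 :** Since every ratio is at least 1, we may assume that $n$ is large. Put $L=\ln n$. For $k=\lfloor L\rfloor+1$ we already have $n^{1/(5+\varepsilon)}\gtrsim n^{1/5}$. As $\rho_k(n)$ is nondecreasing in $k$, it suffices to treat $k\le L+1$.

Apply Lemma 3 with $\gamma=\mathrm e$, so that $\Lambda=L$, and with
$$r=n^{1/(5+\varepsilon)},\qquad a=\lceil rL\rceil,\qquad\beta_j=2Lr^{(j-1)\varepsilon},$$
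$$c_1=a^2,\qquad c_j=\left\lceil L\beta_{j-1}\beta_jn/a\right\rceil\quad(j\ge2).$$
The hypotheses hold for large $n$. Indeed $r\le n^{1/5}$ gives $a^3\le n$, hence $c_2\ge c_1$. It also gives $c_k\le4L^2rn+1\le n^2/r^2$. Finally, $\beta_k=2Lr>a$.

Each term of the sum in (7) is at most a constant times
$$\frac{rL\beta_j}{\sqrt{c_j}}\le r\sqrt{\frac{La\,r^\varepsilon}n}\lesssim\frac Lr.$$
Hence $1/\rho\lesssim(L^2+kL)/r\lesssim L^2/r$. □

## 3 Performance of Greedy with growing capacities

We now bound the capacities instead of the size of the graph.

**Theorem 2 :** *For $C\ge2$,*
$$\sup_G\rho(G,\{1,\dots,C\})=\Theta\!\left(\frac{C^{1/6}}{\ln^{1/3}C}\right).$$
*A design within this bound can be computed in polynomial time for each fixed $C$. The lower bound holds with two capacities, on graphs with $O(C^2)$ nodes.*

The lower bound comes from the following law for a single upgrade.

**Theorem 3 :** *For $2\le c\le C\le c^3/\ln^4c$,*
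$$\sup_G\rho(G,\{c,C\})=\Theta\!\left((C/c)^{1/4}\right).$$

**proof :** Let $z=\mathrm{OPT}_c/\mathrm{OPT}_C$. Using an optimal partition for $c$ at both capacities gives ratio $z$. Using an optimal partition for $C$, and cutting its rings by Lemma 1, gives ratio $O(\max\{1,\sqrt{C/c}/z\})$. One of the two is $O((C/c)^{1/4})$.

For the lower bound, put $r=(C/c)^{1/4}/20$. We may assume that $r\ge1$ and that $c$ is large, since the claim is otherwise trivial. Apply Lemma 3 with $k=2$, $c_1=c$, $c_2=C$ and
$$a=\lfloor\sqrt c\rfloor,\qquad n=a^{10},\qquad\gamma=a,\qquad\beta_2=2a.$$
Then $\Lambda=10$. The bound on $C$ gives $r\ln n\le\sqrt c/4\le a$ and $C\le64a^6\le n^2/r^2$. It also gives $\gamma^2aC/n\lesssim1$. So (7) becomes
$$\frac1\rho\lesssim\frac1r+\frac{ra}{\sqrt C}\lesssim\frac1r.\qquad\square$$

For large $C$, choose the least $c\ge2$ with $C\le c^3/\ln^4c$. Then $c=\Theta(C^{1/3}\ln^{4/3}C)$, and the graph above has at most $c^5=O(C^2)$ nodes. This proves the lower bound of Theorem 2.

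To match its logarithmic factor, we need a better order than that of Lemma 1 for rings of suitable density. The construction adapts Lupanov's method [11].

**Lemma 4 :** *Let $r=2^\ell$ and $1\le j\le\ell$, with $j$ and $\ell$ integers. Let $H$ have $x$ edges and $v$ nodes, where $v\le4^jr\sqrt x$ and $v\le2^jx/r$. Then $H$ has an order such that, for all $c$,*
$$w_c(H)\lesssim x\left(\frac r{\sqrt c}+\frac j\ell\right).$$

**proof :** Let $d=\lfloor\ell/(8j)\rfloor$. If $d=0$, use $w_c(H)\le2x$. Otherwise $j\le\ell/8$ and $1/d\le16j/\ell$, so it suffices to prove $w_c(H)\lesssim x/d+xr/\sqrt c$.

Put $h=16^j$ and $s=dr^2$. The hypotheses give
$$v^2\le hr^2x\qquad\text{and}\qquad x/v\ge2^{7\ell/8}\ge2^{7jd}\ge d(4h)^d. \tag{9}$$
If $v\le hs$, then (9) gives $v\le x/d$ and $v^2\le hdr^2v\le r^2x$. In that case Lemma 1 suffices.

Otherwise, split the nodes into at most $2v/(hs)$ groups of at most $hs$ nodes. Split each group into $hd$ parts of at most $r^2$ nodes, allowing empty parts. Orient the edges arbitrarily.

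For each node and each group, split the edges going from that node into that group into stars with $d$ edges and at most one smaller star. By (9), the number of stars is at most
$$\frac xd+\frac{2v^2}{hs}\le\frac{3x}d.$$

The leaves of a star lie in some set of $d$ parts of one group. Choose such a set and call it the *type* of the star. By (9) again, the number of types is at most
$$\frac{2v}{hs}\binom{hd}d\le\frac{2v}{hs}(4h)^d\le\frac{2x}{ds}.$$

Put the stars of each type into batches of $s$ stars, with at most one smaller batch per type. This makes at most $5x/(ds)$ batches. Each has at most $2s$ nodes and at most $ds=d^2r^2$ edges. Order each batch by Lemma 1 and concatenate. Then
$$w_c(H)\lesssim\frac x{ds}\cdot s\left(1+\frac{dr}{\sqrt c}\right)=\frac xd+\frac{xr}{\sqrt c}.\qquad\square$$

Let *Greedy*$(c,\theta)$ be the algorithm of [5], stopped at price $\theta$. It repeatedly selects, among the uncovered edges, a ring $A$ of capacity $c$ that minimizes $v(A)/|A|$, as long as this value is at most $\theta$. If it leaves a set $E'$ uncovered, then restricting an optimal partition to $E'$ shows that
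$$\theta|E'|\le\mathrm{OPT}_c. \tag{10}$$

**proof of the upper bound in Theorem 2 :** Increasing $C$ by a factor of at most 256, we may assume that $C=r^6\ell^2$ with $r=2^\ell$ and $\ell\ge1$ an integer. We must obtain ratio $O(r)$. For $0\le j\le\ell$, put
$$c_j=4^jr^4\ell^2,\qquad\theta_j=\frac{2^j}{r\ell}.$$
Note that $c_\ell=C$ and $\theta_\ell=1/\ell$. The algorithm is as follows.

1. Run *Greedy*$(C,1/(r^2\ell))$.
2. For $j=0,\dots,\ell$, run *Greedy*$(c_j,\theta_j)$ on the edges still uncovered. Call this stage $j$.
3. Order the rings of step 1 and of stage 0 by Lemma 1, and those of stage $j\ge1$ by Lemma 4. Concatenate them and append the uncovered edges.

Lemma 4 applies because a ring $A$ of stage $j$ satisfies
$$v(A)\le\theta_j|A|\le\theta_j\sqrt{c_j|A|}=4^jr\sqrt{|A|}. \tag{11}$$
Each selection can be made by enumerating $m^{O(C)}$ sets, so the algorithm is polynomial for fixed $C$.

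Let $m_j$ be the number of edges covered in stage $j$. Applying (10) to step 1 gives $\theta_0m_0\le r\,\mathrm{OPT}_C$. For $j\ge1$, applying (10) to stage $j-1$ and then using (3) gives
$$\theta_jm_j\le2\,\mathrm{OPT}_{c_{j-1}}\lesssim\mathrm{OPT}_{c_j}\lesssim2^{-j}r\,\mathrm{OPT}_C. \tag{12}$$

Fix $c\le C$. We bound the contributions to $w_c(E)$.

- A ring $A$ of step 1 contributes $O(v(A)\sqrt{C/c})=O(r|A|/\sqrt c)$.
- If $c\ge c_j$, stage $j$ contributes $O(\theta_jm_j)$ by (2). This is $O(2^{-j}r\,\mathrm{OPT}_c)$.
- If $c<c_0$, a ring $A$ of stage 0 contributes $O(v(A)\sqrt{c_0/c})=O(r|A|/\sqrt c)$, since $\theta_0\sqrt{c_0}=r$.
- If $j\ge1$ and $c<c_j$, stage $j$ contributes $O(rm_j/\sqrt c+jm_j/\ell)$ by Lemma 4. By (12), $m_j/\ell=2^{-j}r\theta_jm_j\lesssim2^{-j}r\,\mathrm{OPT}_{c_j}\le2^{-j}r\,\mathrm{OPT}_c$.
- By (10), at most $\ell\,\mathrm{OPT}_C$ edges remain uncovered. They contribute at most $2\ell\,\mathrm{OPT}_c$.

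Adding these and using (1),
$$w_c(E)\lesssim\frac{rm}{\sqrt c}+r\,\mathrm{OPT}_c\sum_{j\ge0}(j+1)2^{-j}+\ell\,\mathrm{OPT}_c\lesssim r\,\mathrm{OPT}_c.\qquad\square$$

## 4 Conclusion

For a single capacity, Greedy loses only a logarithmic factor. Requiring upgrades to proceed by merging rings costs a polynomial factor, whatever computing power is available. Both Theorems 1 and 2 obtain their upper bounds from a single order of the edges, so general nested designs are no better than orders in the worst case, up to the factors stated.

Two points remain open. Theorem 1 leaves a gap of $\ln^2n$. Its upper bound also uses optimal partitions, and the algorithm of Theorem 2 is polynomial only for fixed $C$. We do not know whether these ratios can be reached in polynomial time when the capacities are part of the input.

## A A random union of cliques

**Property 1 :** *Under the hypotheses of Lemma 3, there are sets $Q_1,\dots,Q_T$ of $a$ nodes each, with $T\le2n^2/(ar)^2$, that satisfy (a), (b) and (c).*

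**proof :** Let $T=\lceil n^2/(ar)^2\rceil$. Since $2\le ar\le n$, we have $T\le2n^2/(ar)^2\le n^2$. Choose the $Q_i$ independently and uniformly among the sets of $a$ nodes.

For (a), we always have $m\le Ta^2/2\le n^2/r^2$. A pair of nodes lies in a given $Q_i$ with probability at least $a^2/(2n^2)$. It is therefore an edge with probability at least $1-\mathrm e^{-1/(2r^2)}\ge1/(4r^2)$. So $\mathbb E\,m\ge n^2/(16r^2)$, and (a) holds with probability at least $1/32$.

Now fix a set $S$ of $s$ nodes. For every integer $y\ge1$,
$$\Pr(X_i\ge y)\le\binom sy\left(\frac an\right)^y\le\left(\frac{\mathrm e\,as}{ny}\right)^y. \tag{13}$$

For (b), let $s\le ar$ and put $\mu=as/r$. The number $Y$ of indices with $X_i\ge2$ is binomial. Its mean is at most $Ts^2a^2/(2n^2)\le s^2/r^2\le\mu$. Since $\mu\ge s\ln n$, Chernoff's bound gives
$$\Pr(Y\ge8\mu)\le(\mathrm e/8)^{8\mu}\le n^{-8s}.$$

For (c), put $b=\max\{2\Lambda,3\gamma^2as/n\}$. Let $Z_i=X_i$ if $X_i\ge b$, and $Z_i=0$ otherwise. By (13), $\Pr(X_i=y)\le\gamma^{-2y}$ for integers $y\ge b$. Hence
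$$\mathbb E\,\gamma^{Z_i}\le1+\sum_{y\ge b}\gamma^{-y}\le1+2\gamma^{-2\Lambda}=1+2n^{-2}.$$
By independence and Markov's inequality,
$$\Pr\Big(\sum_iZ_i>3\Lambda s\Big)\le(1+2n^{-2})^T\gamma^{-3\Lambda s}\le\mathrm e^2n^{-3s}.$$

There are at most $n^s$ sets of size $s$. So the probability that (b) or (c) fails for some $S$ is $O(n^{-2})$, which is less than $1/32$ for large $n$. □
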